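# What Fisher-Null Coefficients Can Compute in Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spline atom in a Kolmogorov-Arnold Network (KAN) can be Fisher-null even though deleting it changes the represented function. We ask how much of a function such atoms can hold. To answer this, we study the least Fisher rank at which KANs of unrestricted size approximate every Lipschitz function on $[0,1]^n$ within $\varepsilon$.

If edges may be pruned, this rank is $\Theta(n\log(1/\varepsilon))$ for small $\varepsilon$. The exposed coefficients can be fixed in advance, with the whole target stored in atoms of zero exposure. The matching lower bound comes from an inequality that does not involve width, depth or grid size: a degree-$k$ KAN of Fisher rank $r$ takes a generic gradient value at most $(2k+2)^{r-1}$ times. Pruned ReLU networks have the same rate.

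In fully connected KANs, zero coefficients remain parameters, and the answer is exponentially larger. For $n\ge2$ it lies between $\varepsilon^{-n/4}$ and $\varepsilon^{-n/3}$, up to logarithmic factors. For $n=1$, polylogarithmic rank still suffices. These results concern exact rank and representability, not training.

## I. Introduction

A KAN carries a learned spline on each edge of its graph [1]. Tavory and Feder [2] measure the statistical relevance of a spline atom by its *effective exposure*. This is the task mass on which the atom is reached, weighted by the sensitivity of the output to its edge. Under nondegeneracy assumptions, the atoms of zero exposure span the kernel of that edge's block of the Fisher information matrix.

They also point out two mismatches between Fisher nullity and sparsity. A zero coefficient can have positive exposure. Conversely, an atom can have zero exposure because the downstream network is flat wherever the atom is reached, and deleting such an atom may change the function. It is not clear from these observations whether the mismatches are small corrections or dominant effects.

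We measure both through one question: *how small can the Fisher rank be if the network must approximate an arbitrary function?* Rank is at most the number of parameters, and the optimal parameter count of ReLU networks for Lipschitz targets has order $\varepsilon^{-n/2}$ [3]. Lower bounds on parameter counts say nothing about rank, since a network of small rank can be arbitrarily large.

The answer depends on whether unused edges are deleted or only set to zero. Write $r_{\rm pr}$ and $r_{\rm fc}$ for the least rank in pruned and in fully connected KANs. For $n\ge2$ and $\varepsilon\to0$, we prove

$$r_{\rm pr}=\Theta\big(n\log(1/\varepsilon)\big),\qquad \varepsilon^{-n/4+o(1)}\le r_{\rm fc}\le\varepsilon^{-n/3+o(1)}.$$

*Contributions.*

1. We construct a pruned KAN that approximates every Lipschitz target by changing only coefficients of zero exposure.
2. We bound the number of points with a generic prescribed gradient in terms of Fisher rank alone. This shows that the construction is optimal. Both results extend to ReLU networks.
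3. We show that a fully connected KAN of rank $r$ is described by $O(r^3)$ real numbers wherever its gradient is nonzero. A separation argument turns this into a polynomial lower bound on rank for $n\ge2$.

*Outline.* Section II fixes the model. Section III treats pruned networks and Section IV fully connected ones. Section V draws consequences for pruning, and Section VI concludes. The longer proofs are in the appendices.

## II. Fisher Geometry of KANs on a Graph

### A. Scores and silent nodes

Fix a degree $k\ge2$ and a grid whose basic interval contains $[0,1]$ and is divided by simple knots into $G\ge2$ knot intervals. On the basic interval, the B-spline atoms $b_1,\dots,b_{G+k}$ have the same span as $1,z,\dots,z^k$ and the functions $(z-t)_+^k$, where $t$ ranges over the interior knots.

A KAN is a finite directed acyclic graph with inputs $1,\dots,n$, hidden nodes and an output $o$. It computes

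$$h_p=x_p,\qquad h_v=\sum_{u\to v}\varphi_{vu}(h_u),\qquad \varphi_{vu}=\sum_i\theta_{vu,i}\,b_i,\qquad \eta=h_o .$$

Every hidden node has a parent and a child, and its value stays in the basic interval for $x\in[0,1]^n$. The network is *fully connected* if it is layered and contains all edges between consecutive layers. A *pruned* KAN may have any graph. Each edge that is present carries all $G+k$ coefficients, whether or not they are zero.

The downstream derivatives $W_u=\partial\eta/\partial h_u$ and the scores $J=\nabla_\theta\eta$ satisfy

$$W_o=1,\qquad W_u=\sum_{v:\,u\to v}W_v\,\varphi_{vu}'(h_u),\qquad J_{vu,i}=W_v\,b_i(h_u).\tag{1}$$

At an input, $W_p=\partial_p\eta$. We use Gaussian observations of unit variance and an input distribution whose support is the whole cube. The Fisher matrix is $\mathbb E[JJ^\top]$. The scores are continuous, so its rank is

$$r=\dim T,\qquad T=\operatorname{span}\{J_{vu,i}\}\subset C([0,1]^n).$$

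The effective exposure of atom $i$ on the edge $u\to v$ is $\mathbb E[W_v^2\,\mathbf 1\{h_u\in\operatorname{supp}b_i\}]$ [2]. Call $v$ *silent* if $W_v\equiv0$. All atoms on edges into a silent node have zero exposure. Hence

$$r\le\#\{\text{exposed atoms}\}\le(G+k)\cdot\#\{\text{edges into non-silent nodes}\}.\tag{2}$$

Let $\mathcal L_n$ be the set of functions $f:[0,1]^n\to[0,1]$ that are 1-Lipschitz for the sup norm, and let $0<\varepsilon\le1/10$. Define $r_{\rm pr}(n,\varepsilon)$ as the least $r$ such that every $f\in\mathcal L_n$ is uniformly within $\varepsilon$ of a KAN of Fisher rank at most $r$. Define $r_{\rm fc}(n,\varepsilon)$ in the same way using fully connected KANs. Width and depth are unrestricted in both cases.

Implicit constants may depend on $k$ and $G$. From Section IV on, they may also depend on $n$.

### B. Circuits as KANs

Put $\sigma(z)=z_+^k$. A *circuit* is a sequence of gates, each of which takes an affine combination of earlier values, squares one, or applies $\sigma$ to one. Each argument of a gate counts as a wire.

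**Proposition 1 (Circuit realization).** *A circuit with $w$ wires is computed on the cube by a KAN with at most $w+n+1$ edges. Each gate becomes a node, which is silent if the derivative of the output with respect to that gate vanishes identically.*

*Proof.* Fix an interior knot $t$. Store each gate value $z$, and a copy of each input, as $t+cz$. Choose $c>0$ for each gate so small that the stored value stays in the two knot intervals next to $t$. Each wire then requires a polynomial of degree at most two, or a constant plus a multiple of $(\cdot-t)_+^k$. These are splines. One last edge undoes the scaling. Rescaling a value multiplies its downstream derivative by a constant. ∎

A product costs $O(1)$ wires, by polarization. So does the step function

$$S(z)=\sigma\big(1-\sigma(1-z)\big),$$

which takes values in $[0,1]$, vanishes for $z\le0$, and equals $1$ for $z\ge1$.

We also use $q(z)=4z(1-z)$. Its $m$th iterate maps $\sin^2\alpha$ to $\sin^2(2^m\alpha)$. It therefore runs monotonically through $[0,1]$ on each of $2^m$ consecutive intervals of length at most $\pi2^{-m-1}$. We call these intervals *laps*.

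## III. Fisher Rank of Pruned Networks

The construction has two parts. A small *interface* cuts the cube into boxes and converts bits into values. A large *controller* supplies the bits, and changes them only where the interface is not reading them.

### A. Fixed-basis KANs

**Theorem 2 (Storage in zero-exposure atoms).** *There is a graph with a set $E$ of $O(n^2+n\log(1/\varepsilon))$ edges, carrying fixed coefficients, that has the following property. For every $f\in\mathcal L_n$, the coefficients outside $E$ can be chosen so that $\|\eta-f\|_\infty<\varepsilon$ and every atom outside $E$ has zero exposure.*

*Proof.* Let $m=\lceil\log_2(3/\varepsilon)\rceil$, $s=q^{\circ m}$ and $w=1/(2n+2)$. For $j=0,\dots,n$, put $c_j=(2j+1)w$ and

$$\psi_j(x)=\prod_{p=1}^nS\!\left(\frac{2(s(x_p)-c_j)^2}{w^2}-1\right),\qquad \mu_j=\psi_j\prod_{i<j}(1-\psi_i).$$

The $n+1$ intervals $(c_j-w,c_j+w)$ are disjoint. At any $x$, one of them contains none of the $n$ numbers $s(x_p)$, and the corresponding $\psi_j(x)$ equals $1$. Thus $\mu_j\ge0$ and $\sum_j\mu_j=1$.

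Given control signals $d_{jb}(x)$, the interface outputs

$$\eta=\sum_{j=0}^n\mu_jy_j,\qquad y_j=\sum_{b=1}^m2^{-b}S(d_{jb}).\tag{3}$$

It has $O(n^2+nm)$ wires and does not depend on $f$.

The hyperplanes on which some $s(x_p)$ equals $c_j$ cut the cube into boxes with sides at most $\pi2^{-m}$. The compact set $\operatorname{supp}\psi_j$ avoids these hyperplanes. For each box, choose $m$ bits whose binary value is within $2^{-m}$ of the value of $f$ at its center.

By Tietze's theorem there is a continuous function into $[-2,3]$ that, on $\operatorname{supp}\psi_j$, equals $3$ in the boxes whose bit $b$ is $1$ and equals $-2$ in the others. Let $d_{jb}$ be a polynomial within distance $1$ of it. There are finitely many bit tables, so one degree bound serves all $f$. The controller computes the monomials up to that degree and then the $d_{jb}$. The latter lie in $[-3,4]$, so their scaling in Proposition 1 can be fixed in advance.

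On $\operatorname{supp}\psi_j$, the number $S(d_{jb})$ is exactly the chosen bit. Hence $|y_j-f|\le(1+\pi/2)2^{-m}<\varepsilon$ there, and the convex combination (3) has the same accuracy. Moreover,

$$\frac{\partial\eta}{\partial d_{jb}}=2^{-b}\mu_jS'(d_{jb})\equiv0,$$

because $d_{jb}\notin[0,1]$ wherever $\mu_j\neq0$. Every path from the controller to the output passes through some $d_{jb}$. By (1), all controller nodes are silent. Let $E$ consist of the edges into the remaining nodes. ∎

A lower bound must allow any number of silent nodes, any number of linearly dependent scores, and cancellation between paths. The next theorem does so.

**Theorem 3 (Fisher rank bounds the gradient fibers).** *Consider a degree-$k$ KAN of Fisher rank $r$, on any graph and any grid. For almost every $a\in\mathbb R^n$,*

$$\#\{x\in(0,1)^n:\nabla\eta(x)=a\}\le(2k+2)^{r-1}.$$

The idea is to use the scores as coordinates. They range over an affine space of dimension $r-1$. In these coordinates, the forward and backward equations at each node have degree at most $2k+2$. Bézout's inequality bounds the number of irreducible components of their solution set, however many equations there are. The work is to show that each component determines a single $x$, including components on which silent nodes become active. Appendix A gives the proof.

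**Corollary 4 (Optimal rank).** *We have*

$$\frac{n\log\lfloor1/(5\varepsilon)\rfloor}{\log(2k+2)}\le r_{\rm pr}(n,\varepsilon)=O\big(n^2+n\log(1/\varepsilon)\big).$$

*In particular, $r_{\rm pr}=\Theta(n\log(1/\varepsilon))$, uniformly in $n$, for $\varepsilon\le2^{-n}$.*

*Proof.* The upper bound follows from Theorem 2 and (2).

For the lower bound, divide the cube into $K^n$ equal cubes, where $K=\lfloor1/(5\varepsilon)\rfloor$. Let $f$ be the sup-norm distance to the union of their boundaries. It is at least $5\varepsilon/2$ at each center. If $\|\eta-f\|_\infty\le\varepsilon$, then for all small $a$ the function $\eta(x)-a\cdot x$ has a local maximum inside each cube. Theorem 3 gives $K^n\le(2k+2)^{r-1}$. ∎

Skip connections are not needed for the upper bound on rank. To make the graph layered, replace an edge $u\to v$ by a chain of identity edges followed by $\varphi_{vu}$. All the identity edges in this chain have the same scores $W_v\varphi_{vu}'(h_u)b_i(h_u)$. The bound on $r$ therefore at most doubles.

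### B. ReLU MLPs

A pruned ReLU multilayer perceptron (MLP) computes $z_v=\theta_v+\sum_{u\to v}w_{vu}h_u$ on a directed acyclic graph. Hidden nodes have $h_v=(z_v)_+$, and $\eta=z_o$. Here we take the input distribution to have a positive density.

Call a parameter vector *regular* if each hidden $z_v$ vanishes only on a null set. Almost every parameter vector is regular: given the weights and the earlier biases, only finitely many values of $\theta_v$ are excluded.

**Proposition 5 (ReLU counterpart).**

1. *If a regular ReLU network has Fisher rank $r$, then for almost every $a$ the function $\eta(x)-a\cdot x$ has at most $3^{r-1}$ local maxima in the open cube.*
2. *For every $f\in\mathcal L_n$, there is a graph and a nonempty open set of parameters on which $\|\eta-f\|_\infty<\varepsilon$ and $\eta$ depends on only $O(n^2+n\log(1/\varepsilon))$ of the parameters.*

*Consequently, Corollary 4 holds for regular ReLU networks, with $3$ in place of $2k+2$.*

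*Proof.* Part 1 is proved in Appendix A. For part 2, repeat the construction of Theorem 2 with $\sigma(z)=z_+$, the tent map in place of $q$, and ReLU approximants in place of polynomials. A bounded value can be stored in a ReLU unit after adding a constant. Replace the products by

$$\psi_j=\sigma\Big(1-n+\sum_pS\big(2|s(x_p)-c_j|/w-1\big)\Big),\qquad \eta=\max_j\sigma(y_j-2+2\psi_j).$$

The output is at least $y_j$ for an index with $\psi_j=1$. It is at most the largest $y_j$ with $\psi_j>0$. So the error bound is unchanged.

At every $x$, each path from the controller to the output passes through a unit with preactivation at most $-1$. If $\psi_j(x)=0$, this is the unit inside the maximum. Otherwise it is one of the two units of $S(d_{jb})$. These units stay closed, uniformly in $x$, on a small ball of parameters. On that ball, $\eta$ does not depend on the controller's parameters. ∎

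## IV. Fisher Rank of Fully Connected KANs

In a fully connected KAN, the controller cannot stay out of the Fisher matrix so easily. Wherever $\nabla\eta\neq0$, every layer has a node with $W_v\ne0$. That node exposes the entire previous layer, through zero coefficients if necessary. This limits the effective width of each layer. To handle unlimited depth, we count quadratic relations among scores.

A *decoder of size $r$* is a list of at most $r^2+nk$ instructions acting on a subspace $N\subset\mathbb R^r$, which is initially zero. Each instruction first reads a number $z$. This is either an input coordinate or the value

$$z=\frac{\sum_i\langle\Pi A_i,\Pi B_i\rangle}{\sum_i\|\Pi B_i\|^2}\tag{4}$$

of a stored pair $A,B\in(\mathbb R^r)^{n+1}$. Here $\Pi$ is the orthogonal projection onto $N^\perp$. If $A\equiv zB$ and $B\not\equiv0$ modulo $N$, then (4) returns $z$.

The instruction also stores $\alpha,\beta\in(\mathbb R^r)^{n+1}$ and $t\in\mathbb R$, and it has one of two types.

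- A *power instruction* adds the entries of $\alpha-z\beta$ to $N$.
- A *knot instruction* adds the entries of $\alpha$ if $z\le t$, and those of $\beta$ if $z>t$.

The output is read from a final pair by (4). It is undefined if any denominator vanishes. A decoder has $O(r^3)$ real constants.

**Proposition 6 (Description away from critical points).** *A fully connected KAN of Fisher rank at most $r$ agrees with a decoder of size $r$ on $U=\{x\in(0,1)^n:\nabla\eta(x)\ne0\}$.*

*Proof.* Identify $T$ with a subspace of $\mathbb R^r$. By the chain rule, the vector $(W_v)_{v\text{ in layer }\ell}$ is nonzero on $U$. For a given $x\in U$, the matrices with $n+1$ rows that annihilate it form a subspace of codimension $n+1$. The union of these subspaces over $U$ is semialgebraic and has positive codimension. So there is a vector $B_\ell$ of $n+1$ linear combinations of these $W_v$ that vanishes nowhere on $U$.

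Full connectivity gives $B_\ell\,\varphi(h_u)\in T^{n+1}$ for every node $u$ in layer $\ell-1$ and every spline $\varphi$.

*A long list.* Process the layers $\ell=1,\dots,L$ in order. For each $u$ in layer $\ell-1$, issue the power instructions

$$(\alpha,\beta)=(B_\ell h_u^j,\ B_\ell h_u^{j-1}),\qquad j=1,\dots,k.$$

Then, for each interior knot $t$, issue the knot instruction

$$\alpha=B_\ell(h_u-t)_+^k,\qquad\beta=\alpha-B_\ell(h_u-t)^k .$$

These instructions read $z$ from the input if $\ell=1$, and from $(A,B)=(h_uB_{\ell-1},B_{\ell-1})$ otherwise. The final pair is $(\eta B_L,B_L)$.

Fix $x\in U$. We check by induction that every reading equals $h_u(x)$. If this holds through layer $\ell$, all functions added to $N$ vanish at $x$, so $B_\ell\not\equiv0$ modulo $N$. The instructions give $B_\ell\varphi(h_u)\equiv\varphi(h_u(x))B_\ell$ for all powers and truncated powers, and hence for all splines. Summing over $u$ gives $h_vB_\ell\equiv h_v(x)B_\ell$ for each $v$ in layer $\ell$. The next readings are therefore correct, and the output is $\eta(x)$.

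*Shortening the list.* Keep the $nk$ power instructions of the first layer. To every other instruction, attach elements of the formal symmetric square $\operatorname{Sym}^2T$:

$$\alpha_iB_j-\beta_iA_j\quad\text{(power)},\qquad\qquad\alpha_i\beta_j\quad\text{(knot)},$$

where $i,j$ range over all entries. Once the instruction has run, these elements vanish in $\operatorname{Sym}^2(T/N)$.

Discard an instruction if all its elements lie in the span of the elements attached to earlier instructions. This rule does not depend on $x$. It leaves at most $nk+r(r+1)/2$ instructions.

It remains to show that a discarded instruction never changes $N$ in the long list. Its elements already vanish in $\operatorname{Sym}(T/N)$ before it runs, and this ring is an integral domain.

For a power instruction, $A\equiv zB$, so $(\alpha_i-z\beta_i)B_j\equiv0$ for all $i,j$. Some $B_j$ is nonzero modulo $N$. Hence $\alpha-z\beta\equiv0$ already.

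For a knot instruction, $\alpha\equiv0$ or $\beta\equiv0$. If $z>t$, then $\alpha(x)\ne0$, so $\beta\equiv0$. If $z<t$, then $\beta(x)\ne0$, so $\alpha\equiv0$. If $z=t$, the preceding power instructions give $\alpha\equiv\beta$, so both vanish. In each case nothing is added. ∎

**Theorem 7 (Fully connected rank).** *For $n\ge2$, there are constants $c,C>0$ such that, for all small $\varepsilon$,*

$$c\left(\frac{\varepsilon^{-n}}{\log(1/\varepsilon)}\right)^{1/4}\le r_{\rm fc}(n,\varepsilon)\le C\,\varepsilon^{-n/3}\log(1/\varepsilon).$$

The lower bound does not follow from counting the decoder's constants alone, because the decoder does not describe $U$. The network can still decide which components of the decoder's level sets to use. However, it must use each component in full or not at all. When $n\ge2$, a single component must follow the target's contour past about $\varepsilon^{-(n-1)}$ test points, and this information has to come from the decoder.

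Appendix B proves the lower bound, and Appendix C proves the upper bound. The restriction on dimension is necessary: Example 10 shows that $r_{\rm fc}(1,\varepsilon)=O(\log^3(1/\varepsilon))$.

## V. Consequences for KAN Pruning

Both mismatches from the introduction can be exponentially large.

**Corollary 8 (Rank and sparsity).** *Fix $n$. For all small $\varepsilon$, the following hold.*

1. *Some KAN has $O(\log(1/\varepsilon))$ exposed atoms, while every KAN computing the same function has $\Omega(\varepsilon^{-n/2})$ nonzero coefficients.*
2. *If $n\ge2$, some fully connected KAN has Fisher rank at least $\varepsilon^{-n/4+o(1)}$, and deleting a set of identically zero edges reduces its rank to $O(\log(1/\varepsilon))$.*

*Proof.* A class decided by an algorithm with $p$ real parameters and $s$ arithmetic operations and comparisons has VC dimension $O(ps)$ [4]. A KAN with $M$ nonzero coefficients is evaluated by one of $\exp(O(M\log M))$ algorithms with $p,s=O(M)$. The sets $\{\eta>x_1/2\}$ for all such KANs thus have VC dimension $O(M^2)$.

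Apply Theorem 2 to the functions (8) of Appendix B, which are defined for every $n\ge1$. The resulting sets shatter $\Omega(\varepsilon^{-n})$ points. This proves part 1.

For part 2, make the networks of Theorem 2 layered, as described after Corollary 4, and insert the missing edges with zero coefficients. They still approximate all of $\mathcal L_n$, so one of them satisfies the lower bound of Theorem 7. ∎

By part 1, no lossless compression method can guarantee a size polynomial in the number of exposed atoms, even if it rebuilds the network from scratch.

By part 2, a log-determinant Fisher penalty can depend strongly on a step that leaves the computation unchanged. For a fixed nondegenerate Gaussian prior, such a penalty grows like $r/2$ times the logarithm of the sample size. Removing zero edges can reduce that coefficient exponentially.

## VI. Discussion and Conclusion

### A. Conclusion

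Atoms of zero exposure can hold the entire target of a pruned KAN. Fisher rank still limits how often the function can oscillate, and for Lipschitz approximation this is the only obstruction, up to constants. In fully connected KANs with at least two inputs, zero coefficients expose enough of the computation to force polynomial rank.

### B. Related Work

Effective exposure, and the distinction between unreached and downstream-flat atoms, are due to Tavory and Feder [2]. For sigmoidal networks with one hidden layer, Fukumizu [5] showed that a singular Fisher matrix implies that the network is reducible. For ReLU networks, Fisher rank is essentially the functional dimension of Grigsby, Lindsey, Meyerhoff and Wu [6], who showed that it can vary among networks computing the same function. Urdshals et al. [7] relate compressibility to the local learning coefficient and find a close empirical relation in trained transformers. Corollary 8 is a worst-case statement about rank and does not conflict with those measurements.

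Yarotsky [3] obtained the optimal parameter count $\varepsilon^{-n/2}$ for ReLU networks, and the VC argument in Corollary 8 follows his. That count is the best previous upper bound on rank that we know. Shen, Yang and Zhang [8] achieve exponentially small error with few *target-dependent* parameters inside a large fixed network, but do not bound its Fisher rank. In Theorem 2, the small part is fixed and the target-dependent part is Fisher-null.

Our constructions use the shifted grids of Kolmogorov and Ostrand [9], iterated folding maps as in Telgarsky [10], and bit extraction [11]. Theorem 3 is modeled on the degree bound for gradients of Baur and Strassen [12], with Fisher rank in place of circuit size. The counting in Appendix B rests on a theorem of Basu and Vorobjov [13].

### C. Limitations and Open Questions

We have not determined the exponent in Theorem 7 within the range from $n/4$ to $n/3$. Its lower bound is proved only for splines of degree at least two. All lower bounds assume full input support. For KANs they also assume a complete spline dictionary on each retained edge, and they do not cover a SiLU term.

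Exact rank ignores small positive eigenvalues, and our networks are built by hand. Whether training produces large silent controllers is open.

## Appendix A. Counting Points with a Given Gradient

We use the following form of Bézout's inequality [14, Prop. 2.3]. A subset of $\mathbb C^m$ defined by any number of polynomial equations of degree at most $d$ has at most $d^m$ irreducible components.

**Lemma 9.** *Let $F(x,\zeta)$ be a complex polynomial, with $x\in\mathbb C^n$. For $a$ outside a proper algebraic subset of $\mathbb C^n$, only finitely many $x$ admit a $\zeta$ with $\nabla_xF=a$ and $\nabla_\zeta F=0$.*

*Proof.* Let $Y$ be an irreducible component of $\{\nabla_\zeta F=0\}$, and put $y=\nabla_xF$ on $Y$. If $y_1,\dots,y_n$ are algebraically dependent, exclude a hypersurface containing $y(Y)$.

Otherwise, $H=F-x\cdot y$ satisfies $dH=-\sum_px_p\,dy_p$ on $Y$. In characteristic zero, this linear dependence of differentials makes $H$ algebraic over $\mathbb C(y)$. Differentiating its minimal polynomial expresses $dH$ in terms of the independent forms $dy_p$, with coefficients algebraic over $\mathbb C(y)$. These coefficients are the $-x_p$. So each $x_p$ satisfies a nonzero polynomial over $\mathbb C[y]$ on $Y$. Exclude the zeros of the leading coefficients. ∎

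*Proof of Theorem 3.* We may assume that every $a_p$ is nonzero.

**Score coordinates.** Let $\mathcal T$ be the complex span of the vectors $J(x)$. It has dimension $r$. For a non-input node $v$, define linear forms in $\tau\in\mathcal T$ by

$$W_v=\sum_i\tau_{vu,i},\qquad C_v=\sum_{u,i}\theta_{vu,i}\,\tau_{vu,i}.$$

At $\tau=J(x)$ they equal $W_v(x)$ and $W_v(x)h_v(x)$. In particular, the first form does not depend on the chosen parent $u$. For inputs, set $W_p=a_p$. We work in the affine space $\{W_o=1\}$, which has dimension $r-1$.

On the $j$th knot interval, the polynomial pieces of $b_j,\dots,b_{j+k}$ form a basis of the polynomials of degree at most $k$. For an edge $u\to v$, let $\langle\cdot\rangle_v$ be the linear functional that takes the values $\tau_{vu,j},\dots,\tau_{vu,j+k}$ on this basis. Say that $\tau$ has *type $j$ at $u$* if the following conditions hold. In them, $v$ ranges over the children of $u$, and $\varphi_{vu}$ denotes its $j$th polynomial piece.

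- (i) $\tau_{vu,i}=0$ for $i\notin\{j,\dots,j+k\}$.
- (ii) The matrix with columns $(\langle z^l\rangle_v,\langle z^{l+1}\rangle_v)^\top$, for all $v$ and $0\le l<k$, has rank at most one.
- (iii) $W_u=\sum_v\langle\varphi_{vu}'\rangle_v$. If $u$ is hidden, also $C_u=\sum_v\langle z\varphi_{vu}'\rangle_v$.

Let $Z_a$ consist of the points that have some type at every node other than $o$. If $\nabla\eta(x)=a$, then $J(x)\in Z_a$. Indeed, for a knot interval containing $h_u(x)$ we have $\langle g\rangle_v=W_v(x)g(h_u(x))$, and (iii) follows from (1).

**Degree of the equations.** Fix $u$ and a residue class of $j$ modulo $k+1$. The index blocks $\{j,\dots,j+k\}$ in this class are disjoint. Having a type in the class is equivalent to the following system:

- coordinates outside all the blocks vanish;
- products of coordinates from different blocks vanish;
- (ii) holds in each block;
- (iii) holds with its right sides summed over the blocks.

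These equations have degree at most two. The union over at most $k+1$ classes is defined by products of one equation from each class, which have degree at most $2k+2$. Hence $Z_a$ has at most $(2k+2)^{r-1}$ irreducible components.

**Recovering node values.** Fix $\tau\in Z_a$ and choose a type at each node. By (i) and the partition of unity, $\langle1\rangle_v=W_v$.

Suppose the first row in (ii) is nonzero. Then the second row is $z_u$ times the first for a unique $z_u\in\mathbb C$. Thus $\langle g\rangle_v=W_vg(z_u)$ for all $g$, some child has $W_v\ne0$, and

$$W_u=\sum_vW_v\varphi_{vu}'(z_u).\tag{5}$$

If $u$ is hidden, we also get $C_u=z_uW_u$.

Suppose instead that the first row is zero. Then $W_v=0$ for all children. Also $W_u=0$, because $\deg\varphi_{vu}'<k$. Put $z_u=0$, so that (5) still holds. No input falls in this case, since $a_p\neq0$.

Let $V$ be the set of hidden nodes with $W_v\ne0$. A node $v\in V$ and all its parents fall in the first case. Dividing the definition of $C_v$ by $W_v$ gives

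$$z_v=\sum_{u\to v}\varphi_{vu}(z_u).\tag{6}$$

Now form the polynomial

$$F=\sum_{u\to o}\varphi_{ou}(z_u)+\sum_{v\in V}\mu_v\Big(\sum_{u\to v}\varphi_{vu}(z_u)-z_v\Big).\tag{7}$$

At $\mu_v=W_v$, equations (5) and (6) say that $F$ is stationary in the $\mu_v$ and in the hidden $z_u$. They also say that its gradient in the input variables is $a$.

Only finitely many polynomials (7) can occur, and the list does not depend on $a$. By Lemma 9, for almost every real $a$ the vector $X(\tau)=(z_1,\dots,z_n)$ takes finitely many values on $Z_a$.

**Conclusion.** Write $z=\sum_i\gamma_ib_i(z)$. Whatever the types,

$$X_p(\tau)=\frac{\sum_i\gamma_i\tau_{vp,i}}{W_v}$$

for every child $v$ of $p$ with $W_v\ne0$, and such a child always exists. So $X$ is a regular map on $Z_a$. It has finite image and is therefore constant on each irreducible component. Since $X(J(x))=x$, distinct solutions of $\nabla\eta(x)=a$ give points in distinct components. ∎

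*Proof of Proposition 5, part 1.* The score coordinates are now $W_v$ for biases and $M_{vu}$ for weights. Put $C_v=\theta_vW_v+\sum_uw_{vu}M_{vu}$. Define $Z_a$ inside the complex span of the score vectors by $W_o=1$ and the following conditions.

At an input $p$, require that $\sum_vw_{vp}W_v=a_p$ and that the columns $(W_v,M_{vp})^\top$ have rank at most one. At a hidden node $u$, require one of two alternatives.

- *On:* $W_u=\sum_vw_{vu}W_v$, and the columns $(W_u,C_u)^\top$ and $(W_v,M_{vu})^\top$ together have rank at most one.
- *Off:* $C_u=0$, and $M_{vu}=0$ for all children $v$.

The first alternative is quadratic and the second is linear, so $Z_a$ is defined by equations of degree at most three.

Let $x$ be a local maximum of $\eta-a\cdot x$. Then $a$ is a convex combination of limits of $\nabla\eta$ along sequences tending to $x$, which may be taken outside any given null set [15, Prop. 2.3.2 and Thm. 2.5.1]. Take them where no hidden preactivation vanishes, and form the same combination of subsequential limits of $J$.

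The resulting vector has $M_{vu}=W_vh_u(x)$ and $C_v=W_vz_v(x)$. It satisfies *on* where $z_u(x)>0$. It satisfies *off* where $z_u(x)\le0$, since $W_u=0$ if $z_u(x)<0$. So it lies in $Z_a$.

For any point of $Z_a$, let $\kappa_u=1$ at inputs and on-nodes, and let $\kappa_u=0$ at off-nodes. Where $\kappa_u=1$ and the first row is nonzero, define $z_u$ as the ratio of the two rows. Elsewhere put $z_u=0$. With $V$ as before, the polynomial

$$F=\sum_uw_{ou}\kappa_uz_u+\sum_{v\in V}\mu_v\Big(\theta_v+\sum_uw_{vu}\kappa_uz_u-\kappa_vz_v\Big)$$

is stationary in its non-input variables at $\mu_v=W_v$, and has input gradient $a$. Lemma 9 and the conclusion above apply, with $X_p=M_{vp}/W_v$. ∎

## Appendix B. The Fully Connected Lower Bound

We use two published bounds. Let $\mathcal P$ consist of $s$ polynomials of degree at most $d$ in $(y,\xi)\in\mathbb R^m\times\mathbb R^p$. A $\mathcal P$-set is a Boolean combination of sign conditions on $\mathcal P$.

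- The fiber of a $\mathcal P$-set over any $\xi$ has at most $(2sd)^{O(m)}$ connected components [16, Ch. 7].
- There are at most $(2^mspd)^{O(pm)}$ representative parameters with the following property. Each $\xi$ has a representative $\xi'$ such that, for every $\mathcal P$-set, the fibers over $\xi$ and $\xi'$ are homotopy equivalent [13, Thm. 2.1].

*Proof of the lower bound in Theorem 7.*

**Targets.** Put $\delta=8\varepsilon$ and $K=\lfloor1/(2\sqrt n\,\delta)\rfloor$. Take a lattice of $K^n$ test points $P$ with spacing $\delta$, centered in the cube. Their sup-norm neighborhoods of radius $\delta/2$ lie in the concentric closed Euclidean ball $D$ of radius $1/3$. For any signs $\chi_P=\pm1$, the function

$$f_\chi(x)=\frac{x_1}2+\frac12\sum_P\chi_P\big(\delta/2-\|x-P\|_\infty\big)_+\tag{8}$$

belongs to $\mathcal L_n$. Suppose that each $f_\chi$ is within $\varepsilon$ of a fully connected KAN of rank at most $r$, where $r\ge2$.

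Group the test points into $K$ rows by their first coordinate $c_i$. Let $\ell_P$ be the closed segment from $P$ to $P+(\delta/2)e_1$.

**One component records a row.** Fix $\chi$, its network $\eta$, and the decoder $g$ from Proposition 6. The function $\eta$ is $C^1$ and semialgebraic, so it has finitely many critical values. Choose a noncritical value $t_i$ with $|t_i-c_i/2|<\varepsilon$.

Let $A_\pm$ be the slice $D\cap\{x_1=c_i\pm\delta/2\}$, together with the segments from $P$ to $P\pm(\delta/2)e_1$ for those $P$ in row $i$ with $\chi_P=\pm1$. These two sets are connected, and $f_\chi=c_i/2\pm2\varepsilon$ on them. So the compact set $D\cap\{\eta=t_i\}$ separates $A_+$ from $A_-$ in $D$.

One of its finitely many components, say $\Gamma_i$, already separates them. Indeed, for disjoint closed sets $E,E'\subset D$, the Mayer-Vietoris sequence and $H_1(D)=0$ show that

$$H_0\big(D\setminus(E\cup E')\big)\to H_0(D\setminus E)\oplus H_0(D\setminus E')$$

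is injective, and we apply this inductively.

If $\chi_P=1$, then $\ell_P\subset A_+$. If $\chi_P=-1$, then $\ell_P$ joins $A_-$ to $A_+$. Hence, for $P$ in row $i$,

$$\chi_P=-1\iff\Gamma_i\cap\ell_P\ne\emptyset.\tag{9}$$

Let $\Sigma_i=\{x\in D:g(x)\text{ is defined and equals }t_i\}$. Then $D\cap\{\eta=t_i\}=\Sigma_i\cap U$. This set is both compact and open in $\Sigma_i$, so $\Gamma_i$ is a component of $\Sigma_i$.

**Complexity of a decoder.** There are $\exp(O(r^2))$ choices for the length of the instruction list, the instruction types, and the input coordinates they read. Fix one. Let $\xi$ collect the real constants and $t_1,\dots,t_K$, so that $p=O(r^3+K)$.

During a run, maintain a basis of $N$ by appending each new vector that is independent of the previous ones. A *history* records the instruction, entry and branch that produced each basis vector. There are at most $r$ basis vectors, so there are $\exp(O(r\log r))$ histories.

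Given the history, the basis vectors are polynomials in $(x,\xi)$ after clearing denominators. If the current ones have degree at most $\Delta$, Cramer's rule writes $\Pi$, and hence (4), as a ratio of polynomials of degree $O(r\Delta)$. The next basis vector then has degree $O(r\Delta)$. All degrees are therefore $\exp(O(r\log r))$.

Each decision in the run tests a Gram determinant, a denominator, or the sign of a reading minus a threshold. Thus all the $\Sigma_i$ and $\ell_P$ are fibers of $\mathcal P$-sets for a single family $\mathcal P$ with

$$\log(sd)=O(\Lambda),\qquad\Lambda=r\log r+\log K.$$

**Counting.** Define the *trace* of a component of $\Sigma_i$ as the set of $P$ in row $i$ for which $\ell_P$ meets its closure. For a subset $I$ of the row, consider

$$(\Sigma_i\times\{0\})\ \cup\ \bigcup_{P\in I}(\ell_P\times[0,1])\ \cup\ (\mathbb R^n\times\{1\}).$$

After adding two linear polynomials to $\mathcal P$, this is a fiber of a $\mathcal P$-set with $m=n+1$. Its number of components is one more than the number of components of $\Sigma_i$ whose trace avoids $I$. By inclusion-exclusion, these numbers determine which traces occur.

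The representative of $\xi$ therefore determines the available traces in every row. There are $\exp(O(p\Lambda))$ representatives, and each row has at most $\exp(O(\Lambda))$ available traces. By (9), one trace from each row determines $\chi$. There are $2^{K^n}$ choices of $\chi$, so

$$K^n=O\big((r^3+K)(r\log r+\log K)\big).$$

If $r>K^{n/4}$, we are done. Otherwise, the right side is $O(r^4\log K+K^{1+n/4}\log K)$. The second term is $o(K^n)$ because $n\ge2$. Hence $r^4=\Omega(K^n/\log K)$. ∎

## Appendix C. Fully Connected Constructions

We arrange circuits in layers, carry values forward along identity edges, and set all other edges to zero. By (1), adding zero edges does not change which nodes are silent.

*Proof of the upper bound in Theorem 7.* Keep the interface (3) and replace the controller by a smaller one. For each $j$, every coordinate axis is cut into $K=2^m+1$ intervals. Put $M=\lceil K^{n/3}\rceil$.

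We compute each control signal with $O(M)$ nodes. It need only be correct on the compact set $\operatorname{supp}\psi_j$. Every comparison below has a positive margin on that set, so it is computed exactly by $S(\lambda(z-t))$ for large $\lambda$.

1. *Locate each coordinate.* Compare $x_p$ with every $\lceil\sqrt K\rceil$th cut point. Differences of the results indicate a group of intervals. The cut points within that group are linear combinations of these indicators, after padding the last group with points above $1$. A second round of comparisons gives the interval index. This takes $O(\sqrt K)=O(M)$ nodes.

2. *Form an address.* The box number is linear in the indices and less than $M^3$. Two rounds of $M$ comparisons with half-integers give its base-$M$ digits $(a,b,c)$ and the indicators of $a$ and of $b$.

3. *Read a word.* Let $e_{abc}$ be the required bit, and store $\omega_{ab}=\sum_{i=0}^{M-1}e_{abi}3^{-i}$. Compute
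$$\omega=\sum_{b'}\mathbf 1\{b=b'\}\sum_{a'}\omega_{a'b'}\mathbf 1\{a=a'\}$$
with $O(M)$ nodes. Steps 1 to 3 have constant depth.

4. *Extract the bit.* In rounds $i=0,\dots,M-1$, put $e=\mathbf 1\{\omega>3/4\}$ and replace $\omega$ by $3(\omega-e)$. Accumulate $e\,\mathbf 1\{c=i\}$. This has constant width and depth $O(M)$. Output $3e_{abc}-1\in\{-1,2\}$.

Run the $(n+1)m$ controllers side by side, with $n$ more nodes per layer carrying $x$. As in Theorem 2, the controllers are silent. Only the $n$ carriers in each of these layers can be non-silent, and they have $O(mM)$ incoming edges in total.

The interface follows in $O(m)$ layers of width $O(m)$. By (2), the rank is $O(mM+m^3)=O(\varepsilon^{-n/3}\log(1/\varepsilon))$. ∎

**Example 10 (One input).** We show that $r_{\rm fc}(1,\varepsilon)=O(\log^3(1/\varepsilon))$. The network contains a fast counter, and its controller holds the count fixed except when the target needs to move.

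Let $m=\lceil\log_2(2/\varepsilon)\rceil$ and $z=q^{\circ(m+2)}(x)$. For $b=1,\dots,m$, put

$$e_b=\lambda\big(q^{\circ(b-1)}(z)-\tfrac12\big),\qquad c_b=S(e_b+d_b).$$

Define $\eta=Y_1$ by

$$Y_{m+1}=\tfrac12,\qquad Y_b=(1-c_b)\,\frac{Y_{b+1}}2+c_b\Big(1-\frac{Y_{b+1}}2\Big).$$

First take $d_b=0$ and $\lambda$ large. The substitution $z=\sin^2(\pi\alpha/2)$ conjugates $q$ to the tent map. So $Y_1$ is the midpoint of the dyadic interval of length $2^{-m}$ that contains $\alpha$, except on short disjoint closed intervals of $x$. Call these intervals *ramps*, and choose them so that all $|e_b|\ge2$ at their endpoints. Each ramp joins two adjacent levels of $Y_1$.

Group the laps of $z$ into consecutive pairs. Each pair has length less than $2^{-m}$ and contains a ramp between any two adjacent levels, in each direction. Given $f\in\mathcal L_1$, quantize it to these levels at the ends of the pairs. Successive values differ by at most one level. Select one ramp for each change.

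The selected ramps leave gaps $(l,l')$. Extend the first and last gaps beyond $[0,1]$, and set

$$d_b(x)=\lambda'\sum_{(l,l')}\pm\,\sigma\big((x-l)(l'-x)\big).$$

The sign is positive if $c_b$ must be held at $1$ on that gap, and negative if it must be held at $0$. Near the end of an adjoining ramp, $e_b$ already lies strictly on the required side of $[0,1]$. For large $\lambda'$, so does $e_b+d_b$ throughout the gap. Then $\eta$ is constant on each gap and follows the selected ramps. Its error is at most $\frac32\,2^{-m}<\varepsilon$.

Put a copy of $x$ and the values $(x-l)(l'-x)$ in layer 1. Put a copy of $x$ and the $d_b$ in layer 2. The downstream derivatives of layer 2 vanish outside the selected ramps.

On those ramps, every gap value is nonpositive. The gap nodes are therefore silent. Their stored values also lie in a single knot interval there, so their atoms restrict to polynomials in $x$ of degree at most $2k$. The first two layers thus contribute rank $O(m)$, however many gaps there are. The remaining $O(m)$ layers have width $O(m)$ and contribute $O(m^3)$.
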